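\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Var}{\operatorname{Var}}

\title{On the Size of the Switching Sets for which the Hybrid Minimum Principle Holds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a sharp size threshold for the Hybrid Minimum Principle (HMP) for smooth impulsive hybrid systems on an $n$ dimensional Riemannian manifold. The control set is compact, a finite sequence of discrete states is prescribed, and the system must switch at its first contact with the switching set. If each mode satisfies the strong accessibility rank condition and the switching sets have zero $(n-1)$ dimensional Hausdorff measure, then the HMP holds, possibly in abnormal form, with no transversality or closedness hypothesis. No positive bound on the measure suffices. We construct a minimum time problem in $\R^3$, with a polyhedral control set and a switching manifold made of two smooth open discs of arbitrarily small area, that has no nonzero adjoint process of bounded variation. Two further examples show that, in every codimension $k\ge2$, transversality does not give the normal form and controllability cannot replace the rank condition.
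\end{abstract}

\section{Introduction}
Necessary conditions for hybrid optimal control have been obtained under two readings of a switching manifold. In the first, a trajectory is \emph{permitted} to switch there. The manifold is then an endpoint constraint, and a possibly abnormal Minimum Principle holds in every codimension, see e.g. \cite{CV,DK,GP,Su}. In the second, which is that of autonomous switching, a trajectory is \emph{forced} to switch at its first contact, so the manifold is also an obstacle. A minimizer of the second problem need not be a local minimizer of the first, see \cite{BBB}. The principles for forced switching in \cite{BBT,BBB,PC,SC,TC} control the obstacle by assuming transversal arrival.

Taringoo and Caines \cite{TC} derive the Hybrid Minimum Principle (HMP), in normal form, for forced switching with state jumps on Riemannian manifolds. Two features of their paper suggest that the class of switching manifolds could be very large. Their hypersurfaces are not required to be closed, and a remark after their main theorem extends the jump condition to switching manifolds of lower dimension. A normal form in arbitrary codimension is also stated in \cite[Theorem 4.1]{PC}.

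In this paper we determine how far the class extends, as measured by the Hausdorff measure $\mathcal{H}^{n-1}$, for smooth systems with a compact control set and a prescribed finite sequence of transitions.
\begin{itemize}
\item Under a Lie rank condition, the possibly abnormal HMP holds whenever the switching sets are $\mathcal{H}^{n-1}$-null (Theorem \ref{main}). This covers every codimension $k\ge2$. The arrival may be tangential or chattering, and the sets to be avoided may be dense.
\item The conclusion fails for smooth non-closed surfaces of arbitrarily small area, even for a fully actuated system that switches transversally (Theorem \ref{disc}). It is classical that a shortest path can bend at the edge of a screen \cite{Ke}, and one might expect to absorb such bends in a measure multiplier, as for state constraints \cite{Vi}. Our example, which uses the $\ell^1$ norm, excludes this: every nonzero adjoint lacks a left limit on a set of times of positive measure.
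\item The normal form is false in every codimension $k\ge2$, even with controllable polynomial dynamics and transversal arrival (Theorem \ref{abn}). The higher codimension statements of \cite{PC,TC} therefore need a cost multiplier or a further hypothesis, such as that of Corollary \ref{normal}.
\item For smooth data, controllability cannot replace the rank condition (Theorem \ref{rank}).
\end{itemize}
To our knowledge the first two results are new. The third adapts the abnormal minimizers of \cite{LS,Mo}.

The proof of Theorem \ref{main} borrows two ideas. One is that a single control can be regular at all initial states, due to Sontag \cite{So} and Coron \cite{Co}. The other is that a fixed point argument can carry the Minimum Principle over to a subfamily of controls, as in Warga's theory of abundant sets \cite{Wa}, see also \cite{PR}. That theory needs continuous families of approximating trajectories, which are unavailable here: a family of plane curves sweeping across a point cannot be pushed off it. We therefore apply the fixed point theorem first, and afterwards move one trajectory off the obstacle by a random construction.

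Section \ref{s2} defines the problem, and Section \ref{s3} shows how a standard control system avoids a null set. The HMP is stated in Section \ref{s4} and the examples in Section \ref{s5}. The longer proofs are in Appendices \ref{A}--\ref{C}.

\section{Hybrid Systems}\label{s2}
Smooth means $C^\infty$. Since the sequence of discrete states is prescribed, we label them $0,\dots,L$ in order of occurrence.

\begin{definition}
A hybrid system consists of a smooth Riemannian manifold $\M$ of dimension $n\ge2$, a compact set $U\subset\R^m$, and
\begin{itemize}
\item smooth controlled vector fields $f_i(x,u)$ and switching sets $Z_i\subset\M$, for $0\le i\le L$;
\item embedded submanifolds $S_i\subset Z_i$, without boundary but not necessarily closed, and smooth jump maps $\zeta_i:\M\to\M$, for $0\le i<L$.
\end{itemize}
\end{definition}

The set $Z_i$ contains all states that trigger a transition out of mode $i$, and $S_i$ triggers the prescribed one. Fix $t_0<t_f$ and an initial state $x^0$.

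\begin{definition}
An \emph{unforced trajectory} consists of times $t_0<t_1<\dots<t_{L+1}=t_f$, a measurable control with values in $U$, and solutions $x_i:[t_i,t_{i+1}]\to\M$ of $\dot x_i=f_i(x_i,u)$ such that $x_0(t_0)=x^0$ and
\[
x_i(t_{i+1})\in S_i,\qquad x_{i+1}(t_{i+1})=\zeta_i(x_i(t_{i+1})),\qquad 0\le i<L.
\]
It is \emph{admissible} if $x_i(t)\notin Z_i$ for $t_i<t<t_{i+1}$ and all $i$.
\end{definition}

Thus a tangential first contact causes a switching, and the landing point of a jump is not tested. Given smooth functions $l_i$ and $h$, an \emph{optimal} trajectory is one that minimizes
\[
J=\sum_{i=0}^L\int_{t_i}^{t_{i+1}}l_i(x_i,u)\,dt+h(x_L(t_f))
\]
over the admissible trajectories. We shall use the following hypotheses.

\medskip
\textbf{\textit{A1}}: (Rank condition) For each $i$, the vector fields $X_u=\partial_t+f_i(\cdot,u)$, $u\in U$, and their iterated Lie brackets span every tangent space of $\N=\R\times\M$.

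\medskip
\textbf{\textit{A2}}: (Thin switching sets) For each $i$, $\mathcal{H}^{n-1}(Z_i)=0$.

\medskip
A2 holds for every countable union of submanifolds of codimension at least two. A1 replaces the hypothesis in \cite{TC} that any two states can be joined in any given time, which cannot hold literally when $U$ is compact. For analytic systems, A1 follows if the sets reachable from each state at each positive time have interior points \cite{SJ}.

\begin{definition}
An unforced trajectory \emph{satisfies the HMP} if there are $\lambda\ge0$, $\kappa\in\R$ and absolutely continuous covector fields $p_i$ along $x_i$, with $(\lambda,p_0,\dots,p_L)\ne0$, such that the following hold for $H_i(x,p,u)=\langle p,f_i(x,u)\rangle+\lambda l_i(x,u)$. Almost everywhere on each arc,
\begin{align}
\dot p_i&=-\partial_xH_i(x_i,p_i,u)\quad\text{in local coordinates},\label{adj}\\
H_i(x_i,p_i,u)&=\min_{w\in U}H_i(x_i,p_i,w)=\kappa.\label{min}
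\end{align}
Moreover $p_L(t_f)=\lambda\,dh$, and for $i<L$,
\begin{equation}\label{jump}
p_i(t_{i+1})-T^*\zeta_i\,p_{i+1}(t_{i+1})\quad\text{annihilates}\quad T_{x_i(t_{i+1})}S_i.
\end{equation}
The HMP holds in \emph{normal form} if one can take $\lambda=1$.
\end{definition}

The common constant $\kappa$ expresses the continuity of the Hamiltonian at the switching times.

\section{Avoidance of Thin Sets by Standard Control Systems}\label{s3}
In this section we fix one mode satisfying A1 and A2 and drop its index. Arcs are regarded as curves in $\N$, and $\tilde Z=\R\times Z$.

\subsection{Regular Words}
A \emph{word} is a piecewise constant control, with letters $u_1,\dots,u_r\in U$ and durations $s=(s_1,\dots,s_r)\in(0,\infty)^r$. It takes $\xi\in\N$ to
\[
E(\xi,s)=e^{s_rX_{u_r}}\circ\dots\circ e^{s_1X_{u_1}}(\xi).
\]
The word is \emph{regular at} $\xi$ if $\partial_sE(\xi,s)$ is surjective.

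\begin{lemma}\label{word}
For every compact $K\subset\N$ and $\epsilon>0$ there is a word of total duration less than $\epsilon$ that is regular at every point of $K$.
\end{lemma}
\begin{proof}
See Appendix \ref{A}.
\end{proof}

\subsection{Rerouting an Arc}
\begin{lemma}\label{null}
Fix a measurable control on a bounded, possibly empty, interval, and follow it by fixed letters with durations $s$. The pairs $(\xi,s)$ for which the resulting arc from $\xi$ meets $\tilde Z$ form a Lebesgue null set.
\end{lemma}
\begin{proof}
Enlarge $Z$ to a Borel $\mathcal{H}^{n-1}$-null set. The set of pairs is then a projection of a Borel set, hence measurable. By Fubini's theorem we may fix $s$ and the time coordinate of $\xi$. Let $\Phi_t$, $0\le t\le T$, be the resulting flow on $\M$.

Cover $Z$ by sets of diameters $r_j\in(0,1)$ with $\sum r_j^{n-1}$ arbitrarily small. For each $j$, cover $[0,T]$ by at most $1+T/r_j$ intervals of length $r_j$. This shows $\mathcal{H}^n([0,T]\times Z)=0$. The initial states whose arcs meet $Z$ form the image of a subset of $[0,T]\times Z$ under the locally Lipschitz map $(t,z)\mapsto\Phi_t^{-1}(z)$, so they form a null set.
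\end{proof}

The next lemma allows an arbitrary initial point.

\begin{lemma}\label{escape}
Let $a\in\N$ and $\epsilon>0$. Consider the arcs from $a$ of duration less than $\epsilon$ that avoid $\tilde Z$ after their initial instant. Their end points do not form a null set. The same holds with time reversed.
\end{lemma}
\begin{proof}
Let $K$ be a compact neighbourhood of $a$, and decrease $\epsilon$ so that all arcs from $a$ of duration less than $\epsilon$ stay in $K$. By Lemma \ref{word}, choose words $w_j$, $j\ge1$, that are regular on $K$ and have duration less than $2^{-j}\epsilon$. Both properties persist when the durations $s^j$ of $w_j$ range over a small open box.

Choose the $s^j$ independently and uniformly in these boxes. Starting from $a$, apply the words in the order $\dots,w_3,w_2,w_1$. This is a measurable control whose switchings accumulate at the initial instant. Let $\xi_j$ be the point reached at the end of $w_j$.

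Given $s^{j+1},s^{j+2},\dots$, the point $\xi_j$ is the image of $s^j$ under a submersion, so its law is absolutely continuous. It is also independent of $s^{j-1},\dots,s^1$. By Lemma \ref{null}, the arc from $\xi_j$ onwards almost surely avoids $\tilde Z$. This holds for all $j$, so almost surely the arc avoids $\tilde Z$ after its initial instant. Its end point $\xi_1$ has an absolutely continuous law, which proves the first claim. The reversed system also satisfies A1, which gives the second.
\end{proof}

\begin{lemma}\label{reroute}
Suppose an arc from $a$ to $b$ in $\N$ ends with a word that is regular at the point where the word begins. Then there are arcs from $a$ to $b$ that avoid $\tilde Z$ except possibly at their ends, and that are arbitrarily close to the given arc, both uniformly and in running cost.
\end{lemma}
\begin{proof}
Let $s^o$ be the durations of the word. Let $G(a',s)$ be the end point obtained by starting at $a'$, using the same control before the word, and giving the word the durations $s$. The map $(a',s)\mapsto(a',G(a',s))$ is a submersion at $(a,s^o)$, so in suitable coordinates it is a projection.

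Restrict it to a small neighbourhood of $(a,s^o)$. By Lemma \ref{null} and Fubini's theorem, almost every pair $(a',b')$ near $(a,b)$ is joined by an arc of this family that avoids $\tilde Z$.

Let $A$ be the set of end points in Lemma \ref{escape}, and let $B$ be the corresponding set for $b$ with time reversed. For small $\epsilon$ the product $A\times B$ lies near $(a,b)$, and it is not null. It therefore contains a pair joined as above. Concatenate the three arcs $a\to a'\to b'\to b$. Closeness follows by shrinking the neighbourhood and $\epsilon$.
\end{proof}

\section{The Hybrid Minimum Principle for Thin Switching Sets}\label{s4}
\subsection{Statement of the Principle}
\begin{theorem}\label{main}
Assume A1 and A2. If an unforced trajectory does not satisfy the HMP, then some admissible trajectory has strictly smaller cost. In particular, every optimal trajectory satisfies the HMP.
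\end{theorem}
\begin{proof}
The proof combines needle variations with Lemmas \ref{word} and \ref{reroute}; see Appendix \ref{B}.
\end{proof}

The theorem is not a direct consequence of the principles for permitted switching, because even a thin obstacle can create new minimizers. For example, in both modes of a system with $L=1$ take
\[
\dot x=u_1,\qquad \dot y=u_2,\qquad \dot z=y^2,\qquad U=[-1,1]^2,
\]
on the horizon $[0,2]$, starting at the origin. Let $S_0=\{x=1,\,z=0\}$, $Z_0=S_0\cup\{x<0,\,y=z=0\}$, $Z_1=\emptyset$, $\zeta_0=\mathrm{id}$, $l_0=x$ and $l_1=h=0$. Then A1 and A2 hold. Reaching $S_0$ forces $y\equiv z\equiv0$, so admissible trajectories have $x\ge0$ before switching and cost at least $1/2$. It is optimal to wait at the origin for time $1/2$ and then move at unit speed. Arbitrarily close unforced trajectories do better by entering $x<0$.

\subsection{The Normal Form}
\begin{corollary}\label{normal}
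Assume A1 and A2. Suppose that at each switching state $x\in S_i$ of an optimal trajectory,
\begin{equation}\label{nc}
\min_{u\in U}\langle\nu,f_i(x,u)\rangle\ne0\quad\text{for every $\nu\ne0$ that annihilates $T_xS_i$}.
\end{equation}
Then the HMP holds in normal form.
\end{corollary}
\begin{proof}
Suppose $\lambda=0$. Then $p_L\equiv0$, so $\kappa=0$. If $p_{i+1}\equiv0$, then $\nu=p_i(t_{i+1})$ annihilates $T_xS_i$ by (\ref{jump}). By (\ref{min}) and continuity, $\min_u\langle\nu,f_i(x,u)\rangle=0$. Hence $\nu=0$ and $p_i\equiv0$. By induction all multipliers vanish, a contradiction.
\end{proof}

For a hypersurface, (\ref{nc}) holds when all velocities point strictly to one side. In codimension $k\ge2$ the nonzero conormal vectors form a connected set, so the minimum in (\ref{nc}) has a constant sign. It cannot be positive at both $\nu$ and $-\nu$, so it is negative. Thus (\ref{nc}) then says that $0$ is interior to the convex hull of the velocities in $T_x\M/T_xS_i$. This is a controllability condition, and it does not follow from transversality.

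\section{Examples Limiting the Hybrid Minimum Principle}\label{s5}
All examples have $L=1$, $t_0=0$ and $Z_1=\emptyset$. Their reachable sets are bounded. Cutting off the data and adding constants would therefore make the vector fields globally Lipschitz and the costs nonnegative.

\subsection{Switching Manifolds of Small Area}
\begin{theorem}\label{disc}
Let $\M=\R^3$, $U=\{\|u\|_1\le1\}$, $f_0=f_1=u$, $l_0=1$ and $l_1=0$, so that A1 holds. For every $\epsilon>0$ the remaining data can be chosen so that $Z_0=S_0$ consists of two smoothly embedded open discs, with smooth edges, disjoint closures and total area less than $\epsilon$, and so that:
\begin{itemize}
\item[(i)] Optimal trajectories exist, and all of them switch transversally.
\item[(ii)] Along the first arc of any optimal trajectory, let $p$ be a measurable covector field satisfying (\ref{min}) almost everywhere, for some $\lambda$ and $\kappa$. Then either $p=0$ almost everywhere, or $p$ has no left limit on a set of times of positive measure.
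\item[(iii)] No optimal trajectory satisfies the HMP.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{C}.
\end{proof}

Part (ii) does not use the adjoint equation. Hence no measure added to (\ref{adj}) yields a nonzero adjoint, since a function of bounded variation has left limits everywhere.

The edges are not part of the switching set, and optimal trajectories touch one of them. The example therefore does not apply under the convention of \cite{PC}, where reaching an edge terminates the trajectory. The next proposition shows that a bounded adjoint does survive.

\begin{proposition}
Let $x:[0,\tau]\to\R^3$ be the first arc of an optimal trajectory in the example of Theorem \ref{disc}. There is a bounded measurable $p$ satisfying (\ref{min}), with $\lambda=1$ and $\kappa=0$, such that
\[
\int_0^\tau\Big\langle p,\frac{d}{dt}\big(\alpha(t)V(x(t))\big)\Big\rangle dt=0
\]
for all $\alpha\in C_c^\infty(0,\tau)$ and all compactly supported smooth vector fields $V$ whose flows preserve $S_0$.
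\end{proposition}
\begin{proof}
By Appendix \ref{C}, $\|\dot x\|_1=1$ almost everywhere, and $x$ has least $\ell^1$ length among the paths with the same ends that avoid $S_0$ in between. The paths $e^{\epsilon\alpha_1(t)V_1}\circ\dots\circ e^{\epsilon\alpha_r(t)V_r}(x(t))$ are of this kind. Their velocities are $\dot x+\epsilon\dot\xi+O(\epsilon^2)$ uniformly, where $\xi=\sum\alpha_jV_j(x)$.

For $\omega\in L^1$, let $Q(\omega)$ be the right derivative of $\int\|\dot x+\epsilon\omega\|_1dt$ at $\epsilon=0$. Then $Q$ is continuous and sublinear, and $Q\ge0$ on the linear space of the above $\dot\xi$. By the Hahn--Banach theorem there is $p\in L^\infty$ that annihilates this space and satisfies $-\int\langle p,\omega\rangle dt\le Q(\omega)$ for all $\omega$. Hence $-p(t)$ is a subgradient of $\|\cdot\|_1$ at $\dot x(t)$ for almost every $t$. That is, $\|p\|_\infty=1$ and $\langle p,\dot x\rangle=-1$, which gives (\ref{min}).
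\end{proof}

\subsection{Abnormal Transversal Switchings}
\begin{theorem}\label{abn}
For every $k\ge2$ there is a problem with controllable polynomial dynamics satisfying A1, in which $Z_0=S_0$ is an affine subspace of codimension $k$, such that optimal trajectories exist, all of them switch transversally, and none satisfies the HMP in normal form.
\end{theorem}
\begin{proof}
Let $k=2$. In both modes take
\[
\dot x=u_1,\qquad\dot y=u_2,\qquad\dot z=y^2u_1,\qquad U=[-1,1]^2.
\]
This system is driftless and bracket generating, so it is controllable and satisfies A1. Start at the origin, and put $t_f=2$, $S_0=\{x=1,\,z=0\}$, $\zeta_0=\mathrm{id}$, $l_0=(1+y/14)^2$ and $l_1=h=0$.

For a trajectory that switches at time $\tau$, let $\delta=\tau-1=\int_0^\tau(1-u_1)dt$ and $Y=\max_{[0,\tau]}|y|$. Since $y(0)=0$, $|\dot y|\le1$ and $z(\tau)=0$,
\[
\frac{Y^3}{3}\le\int_0^\tau y^2dt=\int_0^\tau y^2(1-u_1)dt\le Y^2\delta.
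\]
Thus $Y\le3\delta$ and $J\ge\tau(1-Y/7)\ge1+\delta/7$. The optimal first arc is therefore the one with $u=(1,0)$ on $[0,1]$, and it is transversal to $S_0$.

Since $u_2=0$ is an interior value, (\ref{min}) gives $p_y\equiv0$ on this arc. But (\ref{adj}) gives $\dot p_y=-\lambda/7$, so $\lambda=0$.

For $k>2$, add $k-2$ independently controlled integrators that start at zero and vanish on $S_0$. The argument is unchanged.
\end{proof}

\subsection{Controllability without the Rank Condition}
\begin{theorem}\label{rank}
For every $k\ge2$ there is a smooth problem, controllable in each mode, in which $Z_0=S_0$ is a linear subspace of codimension $k$ and an optimal trajectory does not satisfy the HMP. The rank condition holds at every point of this trajectory except the end of its first arc.
\end{theorem}
\begin{proof}
Use coordinates $(x,y)\in\R\times\R^k$ and controls $(u_0,\dots,u_k)\in[-1,1]^{k+1}$. Let $\beta$ be smooth, positive for $x<0$ and zero for $x\ge0$. In mode $0$ let $\dot x=u_0$ and $\dot y_j=\beta(x)u_j$. In mode $1$ let $\dot x=u_0$ and $\dot y_j=u_j$. Any two states can be joined in mode $0$ by passing through $x<0$, where the rank condition holds.

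Put $S_0=\{y=0\}$, $\zeta_0=\mathrm{id}$, $l_0=0$, $l_1=1$, $h=-x$ and $t_f=3$. Start at $x=-1$, $y=(-\int_{-1}^0\beta,0,\dots,0)$.

In mode $0$ the coordinate $y$ is constant while $x>0$. Hence a first contact with $S_0$, at time $\tau$, has $x(\tau)\le0$, and
\[
J=3-\tau-x(3)\ge-x(\tau)\ge0.
\]
The control $(\frac12,\frac12,0,\dots,0)$ first meets $S_0$ at the origin at time $2$. Followed by $(1,0,\dots,0)$, it gives $J=0$ and is optimal.

On the first arc the control is interior and $\beta>0$, so (\ref{min}) forces $p_0\equiv0$. On the second arc $p_1\equiv-\lambda\,dx$. Since $\partial_x$ is tangent to $S_0$, (\ref{jump}) gives $\lambda=0$. All multipliers therefore vanish.
\end{proof}

\appendix
\section{Proof of Lemma \ref{word}}\label{A}
\begin{proof}
\textit{Step 1}: We construct one block of letters. Let $K'$ be a compact neighbourhood of $K$. By A1 and the Jacobi identity, finitely many brackets of the form
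\begin{equation}\label{br}
[X_{v_1},[X_{v_2},\dots,[X_{v_{l-1}},X_{v_l}]\dots]],\qquad l\ge1,
\end{equation}
span $T\N$ over $K'$. Let $u_1,\dots,u_r$ be the concatenation of the corresponding lists $v_1,\dots,v_l$.

Let $\Theta_u^t$ be the cotangent lift of the flow of $X_u$, so that $\frac{d}{dt}\langle\Theta_u^t\eta,Y\rangle=\langle\Theta_u^t\eta,[X_u,Y]\rangle$. For $\eta\in T^*\N$ put
\[
\gamma_j(\eta,s)=\big\langle\Theta^{s_{j-1}}_{u_{j-1}}\circ\dots\circ\Theta^{s_1}_{u_1}\eta,\;X_{u_j}\big\rangle,\qquad 1\le j\le r.
\]
If $v_1,\dots,v_l$ occupy the positions $j-l+1,\dots,j$, then $\partial_{s_{j-l+1}}\cdots\partial_{s_{j-1}}\gamma_j(\eta,0)$ is the pairing of $\eta$ with (\ref{br}).

By compactness and homogeneity in $\eta$, there is $\epsilon_0>0$ with the following property. For each $\eta\ne0$ over $K'$ and each $s\in(0,\epsilon_0)^r$, some $\partial_s^\alpha\gamma_j(\eta,s)$ is nonzero. If all $\gamma_j$ vanish at such a point, consider a nonzero derivative of least order. Removing one differentiation gives a function $\gamma$ in the countable family $\{\partial_s^\alpha\gamma_j\}$ with
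\begin{equation}\label{hyp}
\gamma(\eta,s)=0,\qquad d_s\gamma(\eta,s)\ne0.
\end{equation}

\textit{Step 2}: Repeat the block $q=2\dim\N+1$ times, with durations $s^1,\dots,s^q\in(0,\epsilon_1)^r$. Take $\epsilon_1\le\epsilon_0$ so small that the total duration is less than $\epsilon$ and arcs from $K$ stay in $K'$. Given an initial covector $\eta$, let $\eta^\nu$ be its transport to the start of the $\nu$th block. It depends only on $\eta,s^1,\dots,s^{\nu-1}$.

Suppose the word is not regular at $\xi\in K$. Then a nonzero covector annihilates the image of $\partial_sE$. Transport it back to $\eta\in T^*_\xi\N$. The derivative of $E$ with respect to one duration is the push-forward of the corresponding field $X_{u_j}$, so $\gamma_j(\eta^\nu,s^\nu)=0$ for all $j$ and $\nu$.

By (\ref{hyp}), the point $(\eta,s^1,\dots,s^q)$ lies in one of countably many sets of the form
\[
\{\gamma^\nu(\eta^\nu,s^\nu)=0,\quad d_{s^\nu}\gamma^\nu(\eta^\nu,s^\nu)\ne0,\quad 1\le\nu\le q\}.
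\]
The $\nu$th equation does not involve later blocks, so the $q$ differentials are independent. Each such set is therefore a manifold of dimension $2\dim\N+qr-q=qr-1$, and its projection to the space $\R^{qr}$ of durations is null. Any durations outside these countably many projections give the required word.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{B}
\begin{proof}
Let $(x_i^o,u^o)$ be an unforced trajectory, of cost $J^o$, that does not satisfy the HMP.

\textit{Step 1}: Following \cite{DK}, we treat the arcs separately and make the speed of time a control. On the fixed interval $[t_i,t_{i+1}]$ consider
\begin{equation}\label{ext}
x'=vf_i(x,u),\qquad T'=v,\qquad c'=vl_i(x,u),\qquad (u,v)\in U\times[\tfrac12,\tfrac32],
\end{equation}
with initial value $(a_i,0,0)$ and final value $(b_i,T_i,c_i)$, where $a_0=x^0$. After a change of time, a solution is an arc of mode $i$ from $a_i$ to $b_i$, with duration $T_i$ and running cost $c_i$.

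Near the reference switching state write $S_i=g_i^{-1}(0)$, with $g_i$ a submersion. Using charts at the ends of the reference arcs, define
\[
P=\Big(\sum_i c_i+h(b_L)-J^o,\ \sum_iT_i-(t_f-t_0),\ \big(g_i(b_i)\big)_{i<L},\ \big(\zeta_i(b_i)-a_{i+1}\big)_{i<L}\Big)\in\R^D.
\]
The reference arcs, with $v=1$, give $P=0$. Whenever all components of $P$ but the first vanish, the arcs fit together into an unforced trajectory.

\textit{Step 2}: Let $\mathcal{K}\subset\R^D$ be the convex cone generated by $e_1=(1,0,\dots,0)$ and by the first variations of $P$ under two kinds of perturbation. These are displacements of $a_1,\dots,a_L$, and needle variations of $(u,v)$ at interior Lebesgue times of the reference velocity in (\ref{ext}). We claim that $\mathcal{K}=\R^D$.

Otherwise a nonzero covector $(\lambda,-\kappa,(\nu_i),(\pi_i))$ is nonnegative on $\mathcal{K}$. Testing on $e_1$ gives $\lambda\ge0$. Solve (\ref{adj}) backwards from
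\[
p_L(t_f)=\lambda\,dh,\qquad p_i(t_{i+1})=\nu_i\,dg_i+T^*\zeta_i\,\pi_i.
\]
The pairing of $(p_i,-\kappa,\lambda)$ with a solution of the linearization of (\ref{ext}) is constant. Displacing $a_{i+1}$ in both directions therefore gives $p_{i+1}(t_{i+1})=\pi_i$, which proves (\ref{jump}). A needle with value $(w,v)$ at time $t$ gives
\[
v\big(H_i(x_i^o,p_i,w)-\kappa\big)\ge H_i(x_i^o,p_i,u^o(t))-\kappa.
\]
Taking $w=u^o(t)$ and $v$ on either side of $1$ shows that the right side is zero. Taking $v=1$ then proves (\ref{min}). If $\lambda$ and all $p_i$ vanished, so would $\kappa$, the $\pi_i$ and the $\nu_i$. Hence the HMP holds, contrary to assumption.

\textit{Step 3}: We use the classical lemma on simultaneous needle variations \cite[Chapter II]{Po}. Given finitely many needles and initial displacements, with small weights $\alpha_j\ge0$, it provides solutions whose final values are continuous in $\alpha$. These values differ from the reference value by the weighted sum of the individual first variations, plus $o(|\alpha|)$.

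Write each vector $\pm e_j$ of the standard basis as a nonnegative combination of generators of $\mathcal{K}$. For $z\in\R^D$, add these combinations with the coefficients $\max(\pm z_j,0)$. For small $z$ this gives a continuous family of arcs, and a continuous weight $\sigma(z)\ge0$ on the generator $e_1$, with
\[
P(z)+\sigma(z)e_1=z+o(|z|).
\]
Fix $\rho>0$ such that the error is at most $\rho/4$ on the closed ball $|z|\le\rho$.

\textit{Step 4}: The end points $b_i(z)$ range over compact sets. By Lemma \ref{word}, for each $i$ there is an arbitrarily short word of mode $i$ that is regular at all of them. (Regularity does not depend on the time coordinate.) Append this word to the $i$th arc, and let $\hat P(z)$ be the value of $P$ for the extended arcs.

The map $\hat P$ is continuous. For sufficiently short words, $|\hat P-P|\le\rho/4$ on the ball. Then
\[
z\mapsto z-\hat P(z)-\sigma(z)e_1-\tfrac{\rho}{2}e_1
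\]
maps the ball into itself. By Brouwer's theorem it has a fixed point, where $\hat P(z)=-(\sigma(z)+\rho/2)e_1$. We obtain an unforced trajectory of cost at most $J^o-\rho/2$, each arc of which ends with a regular word.

\textit{Step 5}: Apply Lemma \ref{reroute} to each arc, changing the total running cost by less than $\rho/2$. The initial and final times and states of every arc are preserved. The resulting trajectory is admissible and has cost less than $J^o$.
\end{proof}

\section{Proof of Theorem \ref{disc}}\label{C}
\begin{proof}
We use coordinates $(\theta,y,z)$. One of the discs will be a corrugated screen whose edge makes shortest paths rise and fall in every gap of a Cantor set.

\textit{Step 1}: We construct the data. Fix disjoint closed intervals $I^1<I^2<I^3$ in $(0,1)$. Choose $\psi\in C_c^\infty(0,1)$ with $|\psi|\le1$ that takes the values $1$ and $-1$ at the two ends of each $I^r$. Choose $\chi\in C_c^\infty(0,1)$ that equals $0$ on $I^1\cup I^3$, equals $1$ on $I^2$, and has total variation $2$.

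Let $C\subset[0,1]$ be a Cantor set of positive measure containing $0$ and $1$, with gaps $G_1,G_2,\dots$. Transfer $\psi,\chi,I^r$ to $G_k$ by the increasing affine map, obtaining $\psi_k,\chi_k,I_k^r$. For numbers $c_k>0$ with $c_{k+1}\le c_k/2$, define on $\R$
\[
\varphi=\sum_kc_k\chi_k,\qquad A=\sum_k8c_k\psi_k^3,\qquad B=\sum_k2^{k+6}c_k\psi_k^2.
\]
The functions $A$ and $B$ have the same zeros, and
\begin{equation}\label{AB}
|A|\le2^{-k-3}B\quad\text{on }G_k.
\end{equation}
Fix $0<\delta<1/10$. Take the $c_k$ so small that the series converge in $C^\infty$, their sums have $C^1$ norm less than $\delta$, and $W:=\Var\varphi=2\sum c_k<\delta$.

Let $\Omega$ be a smoothly bounded open disc in the $(\theta,y)$ plane with
\[
\Omega\cap\{0\le\theta\le1\}=\{0\le\theta\le1,\ -\delta<y<B(\theta)\},
\]
whose two remaining caps lie in $(-\delta,1+\delta)\times(-\delta,0)$. Put
\[
D_1=\{(\theta,y,\varphi(\theta)+A(\theta)):(\theta,y)\in\Omega\},\qquad D_2=\{\theta=2,\ y^2+z^2<\delta^2\},
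\]
and $S_0=D_1\cup D_2$. Its area is $O(\delta)$, hence less than $\epsilon$ for small $\delta$.

Take $x^0=(-1,0,0)$, $t_f=4$ and $\zeta_0(x)=20x$. Let $h\ge0$ be a smooth function of $\theta$, equal to $4$ for $\theta\le26$ and to $0$ for $\theta\ge36$. A trajectory that switches on $D_1$ ends in $\theta<26$ and costs more than $4$. One that switches on $D_2$ at time $\tau$ ends in $\theta>36$ and costs $\tau$.

The curve $(\theta,0,\varphi(\theta))$, $-1\le\theta\le2$, misses $D_1$, because a common point would have $A(\theta)=0$ and $B(\theta)>0$. Traversed at unit $\ell^1$ speed, it gives an admissible trajectory of cost $3+W<4$.

\textit{Step 2}: We prove that this cost is least. Consider an admissible first arc that reaches $D_2$ at time $\tau$, and let $\eta=\max|y|$ along it. Then
\begin{equation}\label{time}
\tau\ge\Var\theta+\Var y+\Var z\ge3+\eta+\Var z.
\end{equation}
If $\eta\ge\delta$, then $\tau>3+W$. Assume therefore that $\eta<\delta$.

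The \emph{crossing} of $[\alpha,\beta]\subset[0,1]$ is the time interval that ends when $\theta$ first equals $\beta$ and begins at the last earlier time at which $\theta=\alpha$. During it $\theta\in[\alpha,\beta]$. Crossings of disjoint intervals occur in the order of the intervals.

Call $k$ \emph{skipped} if $|z-\varphi(\theta)|\ge8c_k$ at an end of the crossing of some $I_k^r$. At that time $|z|\ge7c_k$.

Suppose $k$ is not skipped. Since $A=\pm8c_k$ at the ends of $I_k^r$, the function $z-\varphi(\theta)-A(\theta)$ changes sign during each of the three crossings. At a zero, avoidance of $D_1$ and $y>-\delta$ force $y\ge B(\theta)$. By (\ref{AB}), $|z-\varphi(\theta)|\le2^{-k-3}\eta$ there. We obtain three successive times, the $k$th \emph{triple}, at which
\begin{equation}\label{triple}
z\ \text{ is within }\ 2^{-k-3}\eta\ \text{ of }\ 0,\ c_k,\ 0,\ \text{ respectively}.
\end{equation}
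Changing one term of a finite sequence by $e$ changes its variation by at most $2|e|$. The errors in (\ref{triple}) therefore reduce the variation over any collection of triples by at most $\sum_k6\cdot2^{-k-3}\eta=3\eta/4$.

If no index is skipped, we use the first $j$ triples and let $j\to\infty$, which gives
\[
\Var z\ge W-\tfrac34\eta.
\]
Otherwise let $j$ be the least skipped index. Use the initial time, the triples with $k<j$, and a time in a crossing of some $I_j^r$ at which $|z|\ge7c_j$. This last time lies outside the span of each of those triples. Since $2\sum_{k\ge j}c_k\le4c_j$,
\[
\Var z\ge2\sum_{k<j}c_k+7c_j-\tfrac34\eta>W-\tfrac34\eta.
\]
By (\ref{time}), in both cases $\tau\ge3+W+\eta/4$, with strict inequality if an index is skipped.

The optimal cost is therefore $3+W$. Every optimal first arc has unit speed, nondecreasing $\theta$, $y\equiv0$ and no skipped index. Moreover $z$ takes exactly the values $0,c_k,0$ on the $k$th triple. The triples exhaust $\Var z=W$, so $u=(1,0,0)$ while $1<\theta<2$. This proves (i).

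\textit{Step 3}: Let $p$ satisfy (\ref{min}) along an optimal first arc. The minimum of $\langle p,w\rangle$ over $U$ is $-\|p\|_\infty$, so $\|p(t)\|_\infty=\mu:=\lambda-\kappa$ almost everywhere. Suppose $\mu>0$. The equality $\langle p,u\rangle=-\mu$, with $\|u\|_1\le1$, forces
\[
p_z(t)=-\mu\operatorname{sign}\dot z(t)\quad\text{for almost every $t$ with }\dot z(t)\ne0.
\]
Within the span of each triple, $z$ rises and falls. Hence $p_z$ takes each of the values $\pm\mu$ there on a set of positive measure.

Let $t(\vartheta)$ be the first time at which $\theta=\vartheta$. This function is increasing and left continuous. Let $\vartheta\in C$ be neither $0$ nor the right end of a gap. Then whole gaps accumulate at $\vartheta$ from the left, so their triples accumulate at $t(\vartheta)$ from the left. Consequently $p_z$ has no left limit at $t(\vartheta)$.

The $1$-Lipschitz function $\theta(\cdot)$ maps these times onto all but countably many points of $C$. Their measure is therefore at least that of $C$, which proves (ii).

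Finally, suppose the HMP holds. Since $dh=0$ at the final state and $l_1=0$, we have $p_1\equiv0$ and $\kappa=0$. Since $p_0$ is continuous, (ii) gives $p_0\equiv0$. Then (\ref{min}) gives $\lambda=\kappa=0$, so all multipliers vanish. This contradiction proves (iii).
\end{proof}

\end{document}
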